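# The Latest Observation Debiases Kalman-Based Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic second order methods usually keep the latest observation out of the Hessian estimate, so that the gradient noise has conditional mean zero. The reduced Kalman-based stochastic gradient method of Wang and Patel puts it in. We ask what this choice does to the bias of the iterates when the linear model is only an approximation. With step-size parameter $\eta>1$, the conditionally independent method has a bias of order $1/n$ after $n$ observations. If the latest observation is treated exactly like the earlier ones, the bias is $O(n^{-\eta})$. Recursive least squares is thus debiased to any order by multiplying its gain by a constant. The reason is an exact identity, valid for every Hessian estimate that is a symmetric function of the data. We also compute the cost of breaking the symmetry: order $1/n$ for the latest observation and order $1/n^2$ for its predecessors. Finally, a warm start and averaging give a one-pass estimator whose bias in dimension $p$ is $e^{-cn/p}$, which is optimal up to the constant in the exponent.

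## 1. Introduction

Online least squares methods use a stream of independent copies of $(X,Y)\in\mathbb R^p\times\mathbb R$ to solve

$$\min_\beta \mathbb E\left[(Y-X'\beta)^2\right]. \tag{1}$$

The minimizer $\beta_*$ is the best linear predictor whether or not $\mathbb E[Y|X]$ is linear. Write $Q_*=\mathbb E[XX']$ and $\varepsilon=Y-X'\beta_*$. Without a linear model, ordinary least squares has the leading bias term $-B/n$, where

$$B=\mathbb E\left[(X'Q_*^{-1}X)\,Q_*^{-1}X\varepsilon\right]. \tag{2}$$

This error survives when estimates from many machines are averaged, and it can invalidate the usual confidence intervals once $p\gg\sqrt n$ [7].

The available remedies change the procedure in one of three ways: (1) they combine several fits, as in the jackknife [19]; (2) they change the sampling distribution [9]; (3) they add correction terms built from high-order U-statistics [6, 15]. In the third group, Chang and Kuchibhotla [6] use cross-fitting to reach $p\log^2n=o(n)$ under fourth moments. The closest work to ours is by Liu, Li, Gu and Liu [15], who use the Gram matrix of the same sample. For bilinear forms in $Q_*^{-1}$ and $p\lesssim n/\log^3 n$, they bound the bias by $(p\log n/n)^{c\log n}$, up to a remainder $o_P(n^{-1/2})$. Both papers also prove normal approximations, which we do not pursue.

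Stochastic gradient descent needs no such remedy. With a deterministic gain, or a gain frozen on held-out data, its mean error for (1) is only a remnant of the starting point [e.g., 2]. The difficulty arises when the gain is learned from the same stream as the gradients. A Hessian built from the current sample alone can lead to the wrong limit [8], and dependence between steps produces a bias of the order of the step size [12]. Accordingly, stochastic Newton and quasi-Newton methods commonly make the Hessian estimate conditionally independent of the gradient [4, 5].

Wang and Patel [20] regard this convention as an artifact of the analysis. Their reduced version of Kalman-based Stochastic Gradient Descent (k-SGD) [17] uses the latest observation in the Hessian and has a step-size parameter $\eta$. By comparison with a "ghost" estimator that has deterministic gain, they obtain the usual convergence rate under a linear model. This shows that the dependence can be tolerated. We ask whether anything is gained from it, a question that does not seem to have been considered. Our answer has three parts.

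1. Every symmetric Hessian estimate satisfies an exact cancellation identity (Theorem 1). In particular, full k-SGD with step-size parameter $\eta$ has bias $O(n^{-\eta})$, with no correction term and no sample splitting (Theorem 2).
2. We find the leading bias when recent observations are treated differently from older ones (Theorem 3). It is of order $1/n$ under conditional independence. It is also of order $1/n$ for the window of reduced k-SGD, whatever its length.
3. For sub-Gaussian covariates and $n\gtrsim p\log p$, a warm-started version has bias $e^{-cn/p}$ outside an exponentially unlikely event, independently of the condition number (Theorem 4). This bound is smaller, and holds in a wider range, than the same-sample bound of [15]. The exponent is optimal up to a constant over a class of bounded designs (Theorem 5).

## 2. Method & Algorithms

Let $Z_k=(X_k,Y_k)$. We study recursions with a deterministic start $\beta_0$ and matrix gains $H_k$,

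$$\beta_k=\beta_{k-1}+H_kX_k\left(Y_k-X_k'\beta_{k-1}\right). \tag{3}$$

We call the gains **symmetric** if each $H_k$ is a function of $(Z_1,\dots,Z_k)$ that is unchanged when these $k$ observations are permuted.

To compare specific methods, fix a partition of the $p$ coordinates into blocks, and let $M(x)$ be the block-diagonal part of $xx'$. For $\gamma,\eta>0$ and a fixed integer $m\ge0$, set

$$G_k=\gamma I+\sum_{i=1}^kM(X_i),\qquad J_k=G_k+\sum_{j=0}^{m\wedge(k-1)}N_j(X_{k-j}),\qquad H_k=\eta J_k^{-1}. \tag{4}$$

Here $N_j(x)=N_j(x)'$ has polynomial entries and satisfies $N_j(x)\succeq-M(x)$. It describes the special treatment of the observation of age $j$. The main cases follow, with all unlisted $N_j$ equal to zero.

| Method | $M(x)$ | Special treatment |
|---|---|---|
| Full k-SGD | $xx'$ | none |
| Diagonal k-SGD | $\operatorname{diag}\{xx'\}$ | none |
| Conditionally independent | $xx'$ | $N_0=-xx'$ |
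| Second-latest omitted | $xx'$ | $N_1=-xx'$ |
| Reduced k-SGD | $\operatorname{diag}\{xx'\}$ | $N_0=\dots=N_m=xx'-M(x)$ |

The first row with $\eta=1$ is recursive least squares. The last row is the method of [20], with the diagonal scaled as in their equation (8).

Algorithm 1 is the symmetric case of (4). With blocks of size at most $b$, the Sherman–Morrison formula implements it in $O(bp)$ memory and time per step.

**Algorithm 1: Symmetric k-SGD**

Input: $\beta_0$, $\gamma$, $\eta$, a partition.

1. Set $\beta\leftarrow\beta_0$ and $G\leftarrow\gamma I$.
2. For each observation $(X,Y)$, first set $G\leftarrow G+M(X)$, and then set $\beta\leftarrow\beta+\eta G^{-1}X(Y-X'\beta)$.

A large $\eta$ can amplify the error in the first steps. Algorithm 2 avoids this with a warm start. Let $S_k=\sum_{i\le k}X_iX_i'$, and use the pseudo-inverse if $S_k$ is singular.

**Algorithm 2: Warm-started k-SGD**

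Input: $\eta$, integers $s$ and $n\ge4s$.

1. Let $\beta_s$ be the least squares fit to the first $s$ observations.
2. For $k>s$, apply (3) with $H_k=\eta S_k^{-1}$.
3. Output $\bar\beta_n=(n-2s)^{-1}\sum_{k=2s}^{n-1}\beta_k$.

## 3. Analysis of Bias

The following assumption is in force throughout.

**Assumption 1** *The pairs $Z_k$ are independent and identically distributed with finite moments of all orders, and $Q_*\succ0$.*

We have $\mathbb E[X\varepsilon]=0$, but we do not assume $\mathbb E[\varepsilon|X]=0$. Under the latter condition, used in [20], the noise contributes no bias to any method in (4), so the effects below cannot be seen. Write $\|v\|_U^2=v'Uv$ and $\tau^2=\mathbb E[\varepsilon^2X'Q_*^{-1}X]$. The first-order excess risk of ordinary least squares is $\tau^2/n$.

We borrow the idea of a ghost from [20], but give it a constant step and start it at the solution. Choose $R$ with $\mathbb E[(X'Q_*^{-1}X)XX']\preceq RQ_*$, and let $0<\alpha\le1/R$. Define

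$$\theta_0=\beta_*,\qquad g_k=X_k(Y_k-X_k'\theta_{k-1}),\qquad\theta_k=\theta_{k-1}+\alpha Q_*^{-1}g_k. \tag{5}$$

Then $\mathbb E\theta_k=\beta_*$ for every $k$.

Instead of conditioning on the past, we condition on the $\sigma$-field $\mathcal E_k$ of events invariant under permutations of $Z_1,\dots,Z_k$. This is the decreasing filtration familiar from U-statistics [3]. Conditioning on $\mathcal E_k$ averages over the $k!$ orders of the first $k$ observations. Put

$$r_k=\mathbb E[g_k|\mathcal E_k],\qquad\Phi_{n,k}=(I-H_nX_nX_n')\cdots(I-H_{k+1}X_{k+1}X_{k+1}'),\qquad \Phi_{n,n}=I.$$

**Theorem 1** *We have $\mathbb E\|r_k\|^2_{Q_*^{-1}}\le\tau^2(1-\alpha)^{k-1}$. Moreover, for all symmetric gains with finite moments of all orders,*

$$\mathbb E[\beta_n-\theta_n|\mathcal E_n]=\mathbb E\Big[\Phi_{n,0}(\beta_0-\beta_*)+\sum_{k=1}^n\Phi_{n,k}(H_k-\alpha Q_*^{-1})r_k\,\Big|\,\mathcal E_n\Big]. \tag{6}$$

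Thus the bias created at step $k$ is exponentially small in $k$, and it is then propagated like an initial error. The gains need not be close to the gain of the ghost.

For the family (4), let $Q_M=\mathbb E[M(X)]$ and $\mu=\eta\lambda_{\min}(Q_M^{-1}Q_*)$. With a single block, $\mu=\eta$.

**Theorem 2** *For Algorithm 1 with any $\gamma,\eta>0$,*

$$\|\mathbb E\beta_n-\beta_*\|\le\mathbb E\big\|\mathbb E[\beta_n-\theta_n|\mathcal E_n]\big\|=O(n^{-\mu}). \tag{7}$$

*For full k-SGD with $\eta>1$, in addition,*

$$n\operatorname{Cov}(\beta_n)\to\frac{\eta^2}{2\eta-1}\,Q_*^{-1}\mathbb E[\varepsilon^2XX']Q_*^{-1}.$$

For example, doubling the gain of recursive least squares gives bias $O(n^{-2})$ and multiplies the variance by $4/3$. The exponent cannot be improved in general: if $X\equiv1$, the bias is $(\beta_0-\beta_*)\prod_{k\le n}(1-\eta/(\gamma+k))$. By (7), the average of $\beta_n$ over all orders of the sample is also independent of the partition, $\eta$, $\gamma$ and $\beta_0$, up to $O(n^{-\mu})$.

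We next compute what happens without symmetry.

**Theorem 3** *Consider the gains (4).*

*(a) If $\mu>1$, then*

$$n(\mathbb E\beta_n-\beta_*)\to-\eta\,(\eta Q_*-Q_M)^{-1}\,\mathbb E\left[N_0(X)Q_M^{-1}X\varepsilon\right].$$

*(b) If $N_0=0$ and $\mu>2$, then*

$$n^2(\mathbb E\beta_n-\beta_*)\to\eta^2(\eta Q_*-2Q_M)^{-1}\sum_{j=1}^m\mathbb E\left[N_j(X)Q_M^{-1}Q_*Q_M^{-1}X\varepsilon\right].$$

In terms of (2), the conditionally independent method has leading bias $\frac{\eta}{\eta-1}\frac Bn$. Omitting the second-latest observation instead gives $-\frac{\eta^2}{\eta-2}\frac B{n^2}$. For reduced k-SGD, the limit in (a) does not depend on $m$.

The constants in Theorems 2 and 3 depend on the distribution. To make the dimension explicit, we add a tail condition.

**Assumption 2** *The vector $x=Q_*^{-1/2}X$ satisfies $\mathbb E[\exp(\|x\|^2/L)\,xx']\preceq3I$.*

This holds if $\|x\|^2\le L$. It also holds with $L=O(p)$ if $x$ has a bounded sub-Gaussian constant.

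**Theorem 4** *Suppose that Assumption 2 holds, $\eta\ge4+2\log p$ and $s\ge64L\eta$. There are a universal constant $C$ and an event $D$ with $\mathbb P(D^c)\le e^{-\eta/2}$ such that the iterates of Algorithm 2 satisfy*

$$\big\|\mathbb E[(\beta_n-\beta_*)1_D]\big\|_{Q_*}\le C\tau e^{-\eta/4}\qquad(n\ge2s). \tag{8}$$

*For $n\ge4s$, the same bound holds for $\bar\beta_n$, and*

$$\Big(\mathbb E\big[\|\bar\beta_n-\beta_*\|_{Q_*}^21_D\big]\Big)^{1/2}\le\frac{\tau}{\sqrt n}\Big(1+\frac C{\sqrt\eta}+C\sqrt{\frac sn\log\frac ns}\Big). \tag{9}$$

Taking $s=\lfloor\delta n\rfloor$ and $\eta=s/(64L)$ gives a bias of at most $C\tau e^{-c\delta n/L}$. The risk is arbitrarily close to $\tau^2/n$ in ratio when $\delta$ is small and $\delta n/L$ is large.

For bounded data we can remove the event $D$ and prove a matching lower bound. Let $\mathcal P_L$ be the class of distributions with $|Y|\le1$, $\|X\|^2\le L$ and $I\preceq Q_*\preceq3I$.

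**Theorem 5** *There are universal constants $c,C,C_0>0$ such that the following holds for $L\ge p+2$ and $n\ge C_0L\log L$. Among estimators $\hat\beta$ based on $n$ observations with $\sup_{\mathcal P_L}\mathbb E\|\hat\beta-\beta_*\|^2\le1$,*

$$e^{-Cn/L}\le\inf_{\hat\beta}\sup_{\mathcal P_L}\|\mathbb E\hat\beta-\beta_*\|\le e^{-cn/L}.$$

*The upper bound is attained by truncating the output of Algorithm 2.*

## 4. Examples

**Fitting a line to a parabola.** Let $U$ be standard normal, $X=(1,U)'$ and $Y=U^2$. Then $Q_*=Q_M=I$, $\varepsilon=U^2-1$ and $B=(2,0)'$. For $\eta>2$, Theorems 2 and 3 give the following biases of the intercept.

| Method | Bias |
|---|---|
| Conditionally independent | $\sim 2\eta/((\eta-1)n)$ |
| Reduced k-SGD, any $m$ | $\sim-2\eta/((\eta-1)n)$ |
| Second-latest omitted | $\sim-2\eta^2/((\eta-2)n^2)$ |
| Full or diagonal k-SGD | $O(n^{-\eta})$ |

**An exact calculation.** The cancellation can be checked without our theorems. Let $p=1$, let $X^2$ be Gamma distributed with shape $a>1$ and unit scale, and let $Y=1/X$. Then $\beta_*=1/a$. Full k-SGD with $\gamma=0$ and $\beta_0=0$ satisfies

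$$S_k\beta_k=S_{k-1}\beta_{k-1}-(\eta-1)X_k^2\beta_{k-1}+\eta.$$

The product $S_k\beta_k$ depends only on the ratios $X_i^2/S_k$, so it is independent of $S_k$. Hence $\mathbb E[S_k\beta_k]=(ka-1)\mathbb E\beta_k$. Taking expectations and solving the recursion gives

$$\mathbb E\beta_n-\beta_*=-\frac1a\prod_{k=1}^n\Big(1-\frac{\eta}{k-1/a}\Big).$$

This equals $1/(a(na-1))$ at $\eta=1$, and it is $O(n^{-\eta})$ for every $\eta>0$.

## 5. Conclusion and Future Goals

A Hessian estimate that is conditionally independent of the latest observation is still correlated with the iterate, and this causes a bias of order $1/n$. Giving the latest observation the same role as all others cancels the effect to every order, leaving only the start-up error. The cancellation is compatible with limited memory, for instance with a block-diagonal Hessian, but in general not with a window of recent observations.

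We leave two questions open:

1. whether Algorithm 2 satisfies a normal approximation in each fixed direction as the dimension grows;
2. whether a similar cancellation is available for dependent data or for losses that are not quadratic.

## Appendix A. Explicit Formula for the Bias

Each proof normalizes by a matrix $P\succ0$. This means that we put

$$x_k=P^{-1/2}X_k,\quad A_k=x_kx_k',\quad b_k=x_k\varepsilon_k,\quad Q=\mathbb EA_k,\quad e_k=P^{1/2}(\beta_k-\beta_*),$$

and keep the other symbols for the correspondingly transformed objects. Then $\mathbb Eb_k=0$, and (3) reads

$$e_k=e_{k-1}+H_kf_k,\qquad f_k=b_k-A_ke_{k-1}. \tag{10}$$

Let $\mathcal F_k=\sigma(Z_1,\dots,Z_k)$.

**Proof of Theorem 1** Normalize by $Q_*$, so that $Q=I$. The error $t_k$ of the ghost satisfies $t_0=0$ and

$$t_k=t_{k-1}+\alpha g_k=(I-\alpha A_k)t_{k-1}+\alpha b_k.$$

We use the shift coupling of iterated random functions [10]. Let $\tilde t_k$ be the result of the same recursion, started at zero and fed $Z_2,\dots,Z_k$. It is obtained from $t_{k-1}$ by a cyclic permutation of $Z_1,\dots,Z_k$. Therefore $\mathbb E[\tilde t_k|\mathcal E_k]=\mathbb E[t_{k-1}|\mathcal E_k]$, and

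$$r_k=\alpha^{-1}\mathbb E[t_k-\tilde t_k|\mathcal E_k]=\mathbb E\big[(I-\alpha A_k)\cdots(I-\alpha A_2)b_1\,\big|\,\mathcal E_k\big].$$

We have $\mathbb E(I-\alpha A_i)^2\preceq(1-2\alpha+\alpha^2R)I\preceq(1-\alpha)I$ and $\mathbb E\|b_1\|^2=\tau^2$. Independence and Jensen's inequality give the first claim.

Subtracting the two recursions gives

$$e_k-t_k=(I-H_kA_k)(e_{k-1}-t_{k-1})+(H_k-\alpha I)g_k.$$

Hence, for $0\le l\le n$,

$$e_n-t_n=\Phi_{n,l}(e_l-t_l)+\sum_{k=l+1}^n\Phi_{n,k}(H_k-\alpha I)g_k. \tag{11}$$

The matrices $H_k,\dots,H_n$ and $A_{k+1},\dots,A_n$ are all unchanged by permutations of $Z_1,\dots,Z_k$. Thus $\Phi_{n,k}(H_k-\alpha I)$ is $\mathcal E_k$-measurable. Take $l=0$, and condition the $k$-th summand first on $\mathcal E_k$ and then on $\mathcal E_n\subset\mathcal E_k$. This gives (6). ■

## Appendix B. The Proofs of Theorems 2 to 5

For Theorems 2 and 3 we normalize by $Q_M$, so that $\mathbb E[M(x_k)]=I$ and $\mu=\eta\lambda_{\min}(Q)$. We write $O_*(a)$ for a random quantity whose $L^q$ norm is at most $C_qa$ for every finite $q$, uniformly in the time indices. Put

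$$w_{n,k}=\Big(\frac{k\vee1}n\Big)^\mu,\qquad\Pi_{n,k}=\prod_{i=k+1}^n\Big(I-\frac{\eta Q}i\Big).$$

Then $\|\Pi_{n,k}\|\le Cw_{n,k}$. For a scalar $\lambda>0$ and $k\ge2\lambda$, we have $\prod_{i=k+1}^n(1-\lambda/i)=(k/n)^\lambda(1+O(1/k))$. Diagonalizing $Q$ therefore gives, for $0<a<\mu$,

$$n^a\sum_{k=1}^nk^{-a-1}\Pi_{n,k}\to(\eta Q-aI)^{-1},\qquad n^a\sum_{k=1}^nk^{-a-3/2}w_{n,k}\to0. \tag{12}$$

The lemmas used below are proved in Appendices C and D.

**Proof of Theorem 2** The inequality in (7) follows from $\mathbb E\theta_n=\beta_*$. The gains are uniformly bounded. By Theorem 1, Lemma 6 and the Cauchy–Schwarz inequality, the $L^1$ norm of (6) is at most

$$Cn^{-\mu}+C\sum_{k=1}^n(k/n)^\mu(1-\alpha)^{(k-1)/2}=O(n^{-\mu}).$$

For full k-SGD, $Q=I$. Lemma 7 and the limit $n\sum_k(\eta/k)^2\Pi_{n,k}^2\to\eta^2I/(2\eta-1)$ give the covariance. ■

**Proof of Theorem 3** Mark with $\circ$ the quantities for the symmetric gains $H_k^\circ=\eta G_k^{-1}$, run on the same data from the same start. By (10),

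$$e_k-e_k^\circ=(I-H_k^\circ A_k)(e_{k-1}-e^\circ_{k-1})+(H_k-H_k^\circ)f_k.$$

Theorem 2 and Lemma 6 then give

$$\mathbb Ee_n=\sum_{k=m+2}^nu_{n,k}+O(n^{-\mu}),\qquad u_{n,k}=\mathbb E\big[\Phi^\circ_{n,k}(H_k-H_k^\circ)f_k\big]. \tag{13}$$

Let $\Delta_k=J_k-G_k=O_*(1)$. By Lemma 7, $f_k=b_k+O_*(k^{-1/2})$. In expressions such as $\mathbb E[N_jb]$, both factors are evaluated at the same observation.

*Part (a).* By Lemma 6,

$$H_k-H_k^\circ=-\eta J_k^{-1}\Delta_kG_k^{-1}=-\eta k^{-2}\Delta_k+O_*(k^{-5/2}).$$

Since $b_k$ is centered and independent of the past, $\mathbb E[\Delta_kb_k]=\mathbb E[N_0b]$. Replacing $\Phi^\circ_{n,k}$ by $\Pi_{n,k}$ with Lemma 6, we obtain

$$u_{n,k}=-\eta k^{-2}\Pi_{n,k}\mathbb E[N_0b]+O(k^{-5/2}w_{n,k}). \tag{14}$$

By (12), $n\mathbb Ee_n\to-\eta(\eta Q-I)^{-1}\mathbb E[N_0b]$. This is (a) in normalized coordinates.

*Part (b).* Since $N_0=0$ and $\mu>2$, equations (13) and (14) already give $\mathbb Ee_n=O(n^{-3/2})$. Expanding the inverse once more,

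$$H_k-H_k^\circ=-\eta G_k^{-1}\Delta_kG_k^{-1}+\eta k^{-3}\Delta_k^2+O_*(k^{-7/2}).$$

Now $\Delta_k$ is independent of $Z_k$, so $\mathbb E[\Delta_k^2b_k]=0$. The last two terms thus contribute $O(k^{-7/2}w_{n,k})$ to $u_{n,k}$.

For the first term, define a linear map on tensor products of a matrix and a vector by

$$\mathcal T(U\otimes v)=k^2\Phi^\circ_{n,k}G_k^{-1}UG_k^{-1}v-\Pi_{n,k}Uv.$$

It is $\mathcal E_k$-measurable, and $\mathcal T=O_*(k^{-1/2}w_{n,k})$ by Lemma 6. Hence

$$u_{n,k}=-\frac\eta{k^2}\Big(\Pi_{n,k}\mathbb E[\Delta_kf_k]+\mathbb E\big[\mathcal T\big(\mathbb E[\Delta_k\otimes f_k|\mathcal E_k]\big)\big]\Big)+O(k^{-7/2}w_{n,k}). \tag{15}$$

We claim that $\mathbb E[\Delta_k\otimes f_k|\mathcal E_k]$ has $L^2$ norm $O(1/k)$. By Lemma 7,

$$f_k=b_k-A_k\sum_{i<k-m}\frac\eta i\Pi_{k-1,i}b_i+O_*(1/k).$$

For $i<k-m$, exchanging $Z_i$ and $Z_1$ does not change $\Delta_k$ or $A_k$. Inside the conditional expectation we may therefore replace each such $b_i$ by $b_1$. The weights telescope:

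$$\sum_{i<k-m}\frac\eta i\Pi_{k-1,i}=Q^{-1}(\Pi_{k-1,k-m-1}-\Pi_{k-1,0})=Q^{-1}+O(1/k).$$

Up to $O_*(1/k)$, the conditional expectation is thus the U-statistic of order $m+2$ with kernel

$$\Delta_k\otimes(b_k-A_kQ^{-1}b_1).$$

The conditional mean of this kernel is $\mathbb E\Delta_k\otimes b(z)$ given $Z_k=z$, and the negative of this given $Z_1=z$. It is zero given any other single argument. So the symmetrized kernel has mean zero and zero first projection. A U-statistic of fixed order with these properties has variance $O(k^{-2})$ [11], which proves the claim. The term containing $\mathcal T$ in (15) is therefore absorbed in the remainder.

Finally,

$$e_{k-1}=e_{k-m-1}+\frac\eta k\sum_{j=1}^mb_{k-j}+O_*(k^{-3/2}),$$

where $e_{k-m-1}$ is independent of $\Delta_k$ and has mean $O(k^{-3/2})$. Hence

$$\mathbb E[\Delta_kf_k]=-\mathbb E[\Delta_kQe_{k-1}]=-\frac\eta k\sum_{j=1}^m\mathbb E[N_jQb]+O(k^{-3/2}).$$

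Substituting in (15) and using (12) gives $n^2\mathbb Ee_n\to\eta^2(\eta Q-2I)^{-1}\sum_j\mathbb E[N_jQb]$, which is (b). ■

**Proof of Theorem 4** Normalize by $Q_*$. Let $\chi_{k,n}$ be the indicator that $\|S_j-jI\|\le j/4$ for all $k\le j\le n$, and let $D=\{\chi_{s,\infty}=1\}$. By Lemma 8, we may take $R=2L$, and $\mathbb P(D^c)\le2pe^{-\eta}\le e^{-\eta/2}$.

Fix $n\ge2s$ and use the ghost with $\alpha=\eta/n\le1/(128L)$. It satisfies

$$\mathbb E\|g_k\|^2\le2\tau^2+4L\,\mathbb E\|t_{k-1}\|^2,\qquad\mathbb E\|t_k\|^2=(1-2\alpha)\mathbb E\|t_{k-1}\|^2+\alpha^2\mathbb E\|g_k\|^2.$$

By induction, $\mathbb E\|t_k\|^2\le2\alpha\tau^2\le\tau^2$ and $\mathbb E\|g_k\|^2\le4\tau^2$.

Multiply (11), with $l=s$, by $1_D$ and take expectations. Since $\mathbb Et_n=0$,

$$\|\mathbb E[t_n1_D]\|=\|\mathbb E[t_n1_{D^c}]\|\le\tau e^{-\eta/4}.$$

By Lemma 9, the term $\Phi_{n,s}(e_s-t_s)$ contributes at most $C\tau2^{-\eta/2}\le C\tau e^{-\eta/4}$.

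In the $k$-th summand, write $1_D=\chi_{k,\infty}-\chi_{k,\infty}1_{D^c}$. The indicator $\chi_{k,\infty}$ is $\mathcal E_k$-measurable, so in the first part we may replace $g_k$ by $r_k$. To the second part we apply the Cauchy–Schwarz inequality. When $\chi_{k,k}=1$ we have $\|H_k-\alpha I\|\le2\eta/k$. Both $g_k$ and $r_k$ are $\mathcal F_k$-measurable, so Lemma 9 and Theorem 1 bound the contribution of this summand by

$$C\tau\,\frac\eta k\Big(\frac kn\Big)^{\eta/2}\Big(e^{-\eta k/(2n)}+e^{-\eta/4}\Big)\le2C\tau e^{-\eta/4}\,\frac\eta k\Big(\frac kn\Big)^{\eta/4}.$$

Here we used $ue^{-u}\le e^{-1}$ with $u=k/n$. Since $4\le\eta\le n$, we have $\sum_{k\le n}(\eta/k)(k/n)^{\eta/4}\le5$. This proves (8), and averaging gives the same bound for $\bar\beta_n$.

For (9) we sum by parts, as in [18]. On $D$, (10) is equivalent to

$$S_ke_k-S_{k-1}e_{k-1}=\eta b_k-(\eta-1)A_ke_{k-1}.$$

With all sums over $2s<k\le n$, it follows that on $D$,

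$$\sum e_{k-1}=\frac\eta{\eta-1}\sum b_k-\sum(A_k-I)e_{k-1}\chi_{s,k-1}-\frac{S_ne_n-S_{2s}e_{2s}}{\eta-1}.$$

The $L^2$ norm of $\sum b_k$ is $\tau\sqrt{n-2s}$. The second sum is a martingale, and by Lemma 9 its second moment is at most

$$\sum\frac{8L\eta\tau^2}{k-1}\le s\tau^2\log(n/s).$$

By the same lemma, the last term has $L^2$ norm at most $C\tau\sqrt{n/\eta}$ on $D$. Dividing by $n-2s\ge n/2$ gives (9). ■

**Proof of Theorem 5** *Upper bound.* On $\mathcal P_L$, Assumption 2 holds, $\tau^2\le L$ and $\|\beta_*\|\le1$. Take $s=\lfloor n/4\rfloor$, $\eta=s/(64L)$ and $\rho=2e^{\eta/8}$. Theorem 4 applies if $C_0$ is large. Let $\hat\beta=\bar\beta_n1\{\|\bar\beta_n\|\le\rho\}$. Then

$$\|\mathbb E\hat\beta-\beta_*\|\le\|\mathbb E[(\bar\beta_n-\beta_*)1_D]\|+\frac{\mathbb E[\|\bar\beta_n\|^21_D]}\rho+(\rho+1)\mathbb P(D^c)\le C\sqrt L\,e^{-\eta/8}.$$

Since $\rho\ge2$, truncation does not increase the error. Thus

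$$\mathbb E\|\hat\beta-\beta_*\|^2\le CL/n+(\rho+1)^2e^{-\eta/2}.$$

For large $C_0$, these two bounds are at most $e^{-cn/L}$ and $1$, respectively.

*Lower bound.* We use the standard link between bias and polynomial approximation [e.g., 16]. Let $v_1,\dots,v_p$ be the coordinate vectors multiplied by $\sqrt L$. For $t\in[0,1]$, let $\mathbb P_t$ give mass $1/L$ to $(v_1,1)$ and mass $(1+t)/L$ to $(v_1,0)$. It gives mass $1/L$ to each $(v_j,0)$ with $j\ge2$, and the remaining mass to $(0,0)$. Then $\mathbb P_t\in\mathcal P_L$, and the first coordinate of $\sqrt L\beta_*$ is $1/(2+t)$.

We have $d\mathbb P_t/d\mathbb P_0=1+t\varphi$ with $\mathbb E_0\varphi=0$ and $\mathbb E_0\varphi^2\le2/L$. The likelihood ratio of the sample is $\sum_jt^j\sigma_j$, where $\sigma_j$ is the $j$-th elementary symmetric polynomial in $\varphi(Z_1),\dots,\varphi(Z_n)$. The $\sigma_j$ are orthogonal under $\mathbb P_0$, and $\mathbb E_0\sigma_j^2\le\lambda^j/j!$ with $\lambda=2n/L$. For $d=\lceil e^{10}\lambda\rceil$,

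$$\sum_{j\ge d}\lambda^j/j!\le e^{-10d}\exp(e^{10}\lambda)\le e^{-9d}.$$

Let $F=\sqrt L\hat\beta_1-1/2$. The risk constraint gives $\mathbb E_0F^2\le L\le e^{d}$. By the Cauchy–Schwarz inequality, $t\mapsto\mathbb E_tF$ is within $e^{-4d}$ of a polynomial of degree less than $d$ on $[0,1]$.

The $d$-th difference with step $1/d$ annihilates such polynomials. Applied to $1/(2+t)$ at zero, it has absolute value

$$\frac{d!\,d^{-d}}{\prod_{i=0}^d(2+i/d)}\ge e^{-d}3^{-d-1}.$$

Its coefficients have absolute sum $2^d$. So $1/(2+t)$ is at uniform distance at least $(6e)^{-d}/3\ge e^{-3d}/3$ from every such polynomial. For some $t$, the bias is therefore at least

$$L^{-1/2}(e^{-3d}/3-e^{-4d})\ge e^{-Cn/L}.\qquad ■$$

## Appendix C. Technical Lemmas

Here we normalize by $Q_M$. We use Burkholder's inequality in the form $\|\sum\xi_k\|_{L^q}^2\le C_q\sum\|\xi_k\|_{L^q}^2$, for martingale differences and $q\ge2$.

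**Lemma 6** *For the gains (4), we have $J_k^{-1}=I/k+O_*(k^{-3/2})$ and $\Phi_{n,k}=O_*(w_{n,k})$. For $k\ge1$, also $\Phi_{n,k}=\Pi_{n,k}+O_*(k^{-1/2}w_{n,k})$.*

The lemma includes the case $J_k=G_k$.

**Proof** By Burkholder's inequality, $J_k-kI=O_*(\sqrt k)$. Hence $\mathbb P(\|J_k-kI\|>k/2)$ decays faster than every power of $k$. Since $J_k\succeq G_0\succ0$, we get $J_k^{-1}=O_*(1/k)$. The first claim follows from $J_k^{-1}-I/k=J_k^{-1}(kI-J_k)/k$.

*A polynomial bound.* We use the log-determinant argument of [14]. Let $k_-=(k-m-1)\vee0$ and $\omega_k=\det G_k/\det G_{k_-}$. All eigenvalues of $G_{k_-}^{-1}G_k$ are at least one, so $G_k\preceq\omega_kG_{k_-}$. Consequently $G_k\preceq\omega_kJ_k$ and $G_k\preceq\omega_kG_{k-1}$. Since $xx'\preceq pM(x)$,

$$x_k'G_k^{-1}x_k\le p\operatorname{tr}\big(I-G_k^{-1}G_{k-1}\big)\le p\log\omega_k.$$

For every vector $v$, it follows that

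$$\|(I-H_kA_k)v\|_{G_k}\le(1+\eta p\,\omega_k\log\omega_k)\|v\|_{G_k}\le\omega_k^{2+\eta p}\|v\|_{G_{k-1}}.$$

Moreover, $\prod_{k\le n}\omega_k\le(\det G_n/\det G_0)^{m+1}$. Therefore

$$\max_{k\le l\le n}\|\Phi_{l,k}\|\le\Lambda_n:=C(1+\|G_n\|)^C=O_*(n^C). \tag{16}$$

*The decay rate.* As in the perturbed Lyapunov method [13], put

$$W_k=\sum_{i>k}\frac\eta i(A_i-Q)=O_*\big((k\vee1)^{-1/2}\big).$$

Direct multiplication gives

$$(I-W_k)(I-H_kA_k)=(I-\eta Q/k)(I-W_{k-1})+\rho_k, \tag{17}$$

where

$$\rho_k=-(H_k-\eta I/k)A_k+W_kH_kA_k-(\eta/k)QW_{k-1}=O_*(k^{-3/2}).$$

Let $T$ be the least positive integer such that $T\ge\eta\|Q\|$ and, for all $k\ge T$, both $\|W_k\|\le1/2$ and $\|\rho_k\|\le k^{-5/4}$. By Markov's inequality and a union bound, $\mathbb P(T>t)$ decays faster than every power of $t$. For $i>T$, (17) gives

$$\big\|(I-W_i)(I-H_iA_i)(I-W_{i-1})^{-1}\big\|\le1-\mu/i+2i^{-5/4}.$$

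Thus $\|\Phi_{n,k}\|\le Cw_{n,k}$ for $n\ge k\ge T$. Together with (16), this gives $\|\Phi_{n,k}\|\le CT^\mu\Lambda_Tw_{n,k}$ for all $k\le n$. The random factor has all moments, because

$$\mathbb E(T^\mu\Lambda_T)^q\le\sum_tt^{\mu q}\big(\mathbb E\Lambda_t^{2q}\big)^{1/2}\,\mathbb P(T=t)^{1/2}<\infty.$$

This proves the second claim. Iterating (17) gives

$$(I-W_n)\Phi_{n,k}=\Pi_{n,k}(I-W_k)+\sum_{i=k+1}^n\Pi_{n,i}\rho_i\Phi_{i-1,k}.$$

The third claim follows from Hölder's inequality and $\sum_{i>k}i^{-3/2}=O(k^{-1/2})$. ■

**Lemma 7** *For the gains (4) with $\mu>1$, we have $e_n=O_*(n^{-1/2})$ and*

$$e_n=\sum_{k=1}^n\frac\eta k\Pi_{n,k}b_k+O_*(1/n).$$

**Proof** The displayed sum is $O_*(n^{-1/2})$ by Burkholder's inequality. By Lemma 6, it differs from $e_n=\Phi_{n,0}e_0+\sum_k\Phi_{n,k}H_kb_k$ by

$$O_*\Big(n^{-\mu}+\sum_kk^{-3/2}w_{n,k}\Big)=O_*(n^{-1/2}).$$

This proves the first claim. Using it and $H_k=\eta G_{k-1}^{-1}+O_*(k^{-2})$, rewrite (10) as

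$$e_k=(I-\eta Q/k)e_{k-1}+(\eta/k)b_k+\xi_k+O_*(k^{-2}),$$

where

$$\xi_k=\eta(G_{k-1}^{-1}-I/k)b_k-(\eta/k)(A_k-Q)e_{k-1}.$$

The $\xi_k$ are martingale differences of size $O_*(k^{-3/2})$. For $\mu>1$, both $(\sum_kk^{-3}w_{n,k}^2)^{1/2}$ and $\sum_kk^{-2}w_{n,k}$ are $O(1/n)$. Solving the recursion gives the second claim. ■

## Appendix D. Bounds with High Probability

Here we normalize by $Q_*$ and assume the hypotheses of Theorem 4.

**Lemma 8** *We have $\mathbb EA_k^2\preceq2LI$, $L\ge p/2$ and $\mathbb P(D^c)\le2pe^{-\eta}$.*

**Proof** Assumption 2 says that $\mathbb E[(e^{\|x\|^2/L}-1)xx']\preceq2I$, which gives the first claim. Taking traces, $p^2\le\mathbb E\|x\|^4\le2Lp$.

For the last claim we use the method of [1]. If $|\lambda|\le1/L$, the exponential series gives

$$e^{\lambda xx'}\preceq I+\lambda xx'+\tfrac12\lambda^2L\big(e^{\|x\|^2/L}-1\big)xx'.$$

Hence $\mathbb Ee^{\lambda(A_k-I)}\preceq e^{\lambda^2L}I$. By the Golden–Thompson inequality $\operatorname{tr}e^{U+V}\le\operatorname{tr}(e^Ue^V)$ for symmetric matrices, the process

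$$e^{-k\lambda^2L}\operatorname{tr}e^{\lambda(S_k-kI)}$$

is a nonnegative supermartingale starting at $p$. Take $\lambda=\pm1/(8L)$. On $D^c$, one of these two supermartingales exceeds $e^{s/(64L)}\ge e^\eta$ at some time. The maximal inequality completes the proof. ■

**Lemma 9** *For $s\le k\le n$ and every $\mathcal F_k$-measurable vector $v$,*

$$\mathbb E\big[\|\Phi_{n,k}v\|^2\chi_{k,n}\big]\le2(k/n)^\eta\,\mathbb E\big[\|v\|^2\chi_{k,k}\big],\qquad\mathbb E\big[\|e_n\|^2\chi_{s,n}\big]\le4\eta\tau^2/n.$$

**Proof** Both claims concern a recursion

$$v_j=v_{j-1}+\eta S_j^{-1}x_j(\kappa\varepsilon_j-x_j'v_{j-1}),$$

with $\kappa=0$ and $\kappa=1$ respectively. Put $V_j=v_j'S_jv_j$, $h_j=x_j'S_j^{-1}x_j$ and $z_j=x_j'v_{j-1}$. When $S_{j-1}\succ0$,

$$V_j=V_{j-1}+z_j^2+2\eta z_j(\kappa\varepsilon_j-z_j)+\eta^2h_j(\kappa\varepsilon_j-z_j)^2.$$

Suppose that $\chi_{j-1,j-1}=1$. Then $h_j\le4\|x_j\|^2/(3(j-1))$. Since $\mathbb E[z_j\varepsilon_j|\mathcal F_{j-1}]=0$, Lemma 8 gives

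$$\mathbb E[V_j|\mathcal F_{j-1}]\le V_{j-1}-(2\eta-1)\|v_{j-1}\|^2+\frac{8\eta^2}{3(j-1)}\big(\kappa\tau^2+2L\|v_{j-1}\|^2\big).$$

As $j-1\ge64L\eta$, the total coefficient of $\|v_{j-1}\|^2$ is at most $-(2\eta-1-\eta/12)\le-5\eta/4$. Also $V_{j-1}\le\frac54(j-1)\|v_{j-1}\|^2$. Thus $a_j=\mathbb E[V_j\chi_{k,j}]$ satisfies

$$a_j\le\Big(1-\frac\eta{j-1}\Big)a_{j-1}+\frac{8\kappa\eta^2\tau^2}{3(j-1)}.$$

For $\kappa=0$, this gives $a_n\le(k/n)^\eta a_k$, where $a_k\le\frac54k\,\mathbb E[\|v\|^2\chi_{k,k}]$.

For $\kappa=1$ and $k=s$, the warm start is $e_s=S_s^{-1}\sum_{i\le s}b_i$, so $a_s\le4\tau^2/3$. By induction, $a_n\le8\eta\tau^2/3$.

Both claims follow, since $\|v_n\|^2\le4V_n/(3n)$ when $\chi_{n,n}=1$. ■
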